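# Direct Proofs of Generalization Bounds for Learning Machines Based on Phi-mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning machine generalizes when its empirical risks are uniformly close to its expected risks. For φ-mixing samples, Zou and Li stated an exponential bound on this deviation and derived it from Collomb's Bernstein inequality and a fixed cover of the loss class. We replace that derivation, including the Bernstein inequality, by one conditional second-moment computation. Their statement also allows covers that depend on the sample, which a fixed cover does not reach. We prove the full statement, with its constants and for every $1\le p\le\infty$, from two elementary lemmas. The bound on the sample error follows.

## 1. Introduction

The basic question about empirical risk minimization is how fast the empirical risks converge, uniformly, to the expected risks. For i.i.d. samples, Vapnik and Chervonenkis [9] obtained exponential bounds by introducing a second sample. Pollard [6] and Cucker and Smale [3] gave bounds in terms of covering numbers.

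Observations are often dependent, however. Yu [11] studied uniform convergence for mixing sequences by means of independent blocks. For a single bounded function of a φ-mixing sequence, Bernstein-type inequalities were proved by Collomb [2], Samson [8] and Wintenberger [10]. Zou and Li [12] combined Collomb's inequality with a union bound to obtain their main result, a rate of uniform convergence [12, Theorem 2].

In this paper we prove that result from the definition of φ-mixing, without quoting any concentration, covariance or coupling theorem. Section 2 fixes the notation. Section 3 treats first a single function and a fixed cover, and then the full theorem. Section 4 bounds the sample error. Section 5 compares the proofs with earlier work.

## 2. Preliminaries

Let $(z_i)_{i\ge1}$ be a stationary real sequence with marginal law $P$. Put $S=(z_1,\dots,z_n)$ and $\mathcal F_l=\sigma(z_1,\dots,z_l)$, with $\mathcal F_0$ trivial.

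**Definition 1.** The φ-mixing coefficients are the nonincreasing numbers
$$\phi(k)=\sup\{|\Pr(F\mid A)-\Pr(F)|:\ l\ge1,\ A\in\mathcal F_l,\ \Pr(A)>0,\ F\in\sigma(z_{l+k},z_{l+k+1},\dots)\}.$$
We write $\Phi_k=\phi(1)+\dots+\phi(k)$.

Apply the definition to a countable algebra generating the Borel sets. It shows that, almost surely, the law of $(z_{l+i},\dots,z_n)$ given $\mathcal F_l$ is within $\phi(i)$ of its unconditional law in total variation. Hence:

**(M)** *The integrals, under these two laws, of a function with values in an interval of length $c$ differ by at most $c\,\phi(i)$.*

Let $Q$ be a class of Borel loss functions. Write $Pf=\int f\,dP$ for the expected risk and put
$$L_S(f)=Pf-\frac1n\sum_{i=1}^nf(z_i).$$
As in [12], we assume throughout that
$$0\le f\le M,\qquad |f-Pf|\le B\qquad(f\in Q).$$
Thus each $f$ takes its values in an interval of length $b=\min(M,2B)$. We make the usual measurability convention that suprema over $Q$ can be taken over a countable subclass.

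Fix $f\in Q$ and let $X_i=f(z_i)-Pf$. By (M), $|E(X_j\mid\mathcal F_i)|\le b\,\phi(j-i)$ for $j>i$. Let $Y=X_{l+1}+\dots+X_{l+h}$ with $h\le m$. Summing, and conditioning each product $X_iX_j$ with $i<j$ on $\mathcal F_i$, we get
$$|E(Y\mid\mathcal F_l)|\le b\Phi_m,\qquad E(Y^2\mid\mathcal F_l)\le\sum_{i=l+1}^{l+h}E\big(X_i^2+2b\Phi_m|X_i|\ \big|\ \mathcal F_l\big).\tag{1}$$

The covering number $N_p(Q,r)$ is the supremum, over all finite samples $(x_1,\dots,x_s)$, of the least number of closed balls of radius $r$ that cover $\{(f(x_i))_{i\le s}:f\in Q\}$ in the normalized $\ell^p$ metric of $\mathbb R^s$. Clearly $N_1\le N_p$. As in [12], the covering numbers in our bounds are assumed finite. Since all samples are allowed, they also control arbitrary measures:

**(C)** *If $Q$ is finite, $\mu$ is a probability measure and $r'>r$, then $N_1(Q,r)$ balls of radius $r'$ cover $Q$ in $L^1(\mu)$.*

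Indeed, split the space into finitely many cells on which every $f\in Q$ varies by at most $\eta$. Form a sample by repeating one point from each cell, with frequencies that match $\mu$ up to total error $\eta$, and cover $Q$ on this sample. Average each centre over the repeated points, truncate it to $[0,M]$, and extend it as a constant on each cell. The resulting radius is at most $r+(M+1)\eta$.

## 3. Bounds on Uniform Convergence

We begin with the bound for one function [12, Theorem 1].

**Theorem 1.** *Let $\varepsilon>0$, $k\ge1$, $\tau_1=6B^2+4kM\varepsilon$ and*
$$C_1=4kM\varepsilon-\frac{3\sqrt e\,\phi(k)}{k\varepsilon^2}\tau_1^2-24M^2\Phi_k.$$
*Then every $f\in Q$ satisfies $\Pr\{|L_S(f)|\ge\varepsilon\}\le2\exp(-n\varepsilon^2C_1/\tau_1^2)$.*

**Proof.** We may assume $C_1>0$, so that $M\Phi_k<k\varepsilon/6$. Put $t=2\varepsilon/\tau_1$ and cut the sample into consecutive blocks of length $k$, the last possibly shorter. The sum $Y$ over a block of length $h$ satisfies $|tY|\le1/2$, and (1) gives $E(Y^2\mid\mathcal F_l)\le h(B^2+2M^2\Phi_k)\le h\tau_1/6$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
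$$E(e^{\pm tY}\mid\mathcal F_l)\le\exp(kt\varepsilon/6+ht\varepsilon/3).$$
The term $kt\varepsilon/6$ is absent for the first block, and there are at most $n/k$ other blocks. Successive conditioning gives $Ee^{\pm ntL_S(f)}\le e^{nt\varepsilon/2}$. By Markov's inequality the probability is at most $2e^{-n\varepsilon^2/\tau_1}$, and $C_1\le\tau_1$. ∎

**Remark 1.** Suppose that every member of $Q$ is uniformly within $\varepsilon/4$ of one of $f_1,\dots,f_N\in Q$. Then $\sup_Q|L_S|\le\max_j|L_S(f_j)|+\varepsilon/2$. Theorem 1 at $\varepsilon/2$ and a union bound give the final bound of Theorem 2 below, with $N$ in place of $N_p(Q,\varepsilon/4)$.

This recovers everything that the argument of [12] establishes, because that argument chooses the centres once and uses them for every sample. A cover that works for every sample, including constant samples, is a uniform cover. For $p<\infty$, however, $N_p$ does not bound the size of such a cover. The indicators of half-lines have finite $N_p$ but no finite uniform cover of radius less than $1/2$.

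We now prove the full statement, without using Theorem 1. In the next two lemmas $Q$ is finite, and $t>0$ and the integer $m\ge1$ satisfy
$$tmb=\theta:=\tfrac2{23},\qquad\text{so that}\quad e^\theta\le\tfrac{12}{11}.$$
Cut $\{1,\dots,n\}$ into consecutive blocks $I_j$ of length $m$, the last possibly shorter. Let $S^*=(z_i^*)$ have independent blocks, each distributed as the corresponding block of $S$. Put
$$G(x_1,\dots,x_n)=\max_{f\in Q}\exp\Big(t\sum_{i=1}^n(f(x_i)-Pf)\Big).$$

**Lemma 1.** $EG(S)\le\exp\big(\frac{12}{11}\,ntb\,\Phi_m/m\big)\,EG(S^*)$.

**Proof.** Changing one coordinate changes $G$ by a factor of at most $e^{tb}$. Write $G=G(x,u)$, where $u=(u_1,\dots,u_h)$ is the last block. Let $G_i$ be the infimum of $G$ over $u_1,\dots,u_i$. (It is measurable, since $G$ is continuous in finitely many loss values and the infimum may be taken over a countable set.) Then $G_0=G$, the function $G_h$ depends only on $x$, and
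$$0\le G_{i-1}-G_i\le(1-e^{-tb})G_{i-1}\le tb\,e^\theta G_h(x).$$
The difference $G_{i-1}-G_i$ does not involve $u_1,\dots,u_{i-1}$, so (M) applies to it with $\phi(i)$. Let $\bar G(x)\ge G_h(x)$ be the integral of $G(x,\cdot)$ under the unconditional law of the block. Summing over $i$ gives
$$E(G(S)\mid x)\le(1+tb\,e^\theta\Phi_m)\,\bar G(x).$$
The function $\bar G$ inherits the properties of $G$ used here. Repeat until only the first block remains, which takes at most $n/m$ steps. ∎

**Lemma 2.** *For $r>0$,*
$$EG(S^*)\le N_1(Q,r)\exp\big(\tfrac52ntr+\tfrac35nt^2(B^2+b^2\Phi_m)\big).$$

**Proof.** Let $S'$ be an independent copy of $S^*$, and let $E'$ denote integration over $S'$. Put $y_j(f)=t\sum_{i\in I_j}(f(z_i^*)-Pf)$, define $y_j'(f)$ likewise from $S'$, and set
$$A_j(f)=e^{y_j(f)}-e^{y_j'(f)}.$$
The numbers $|y_j|$, $|y_j'|$ and $|y_j-y_j'|$ are at most $\theta$, so $|A_j|\le e^\theta-1\le\frac1{11}$. We shall use twice that $\log$ is $\frac{11}{10}$-Lipschitz on $[\frac{10}{11},\infty)$.

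We have $E'(1+A_j)=e^{y_j}-(Ee^{y_j}-1)$, and Taylor's formula gives $0\le Ee^{y_j}-1\le\frac6{11}Ey_j^2$. Therefore
$$y_j\le\log E'(1+A_j)+\tfrac35Ey_j^2.$$
Since $E|X_i|\le b/2$, (1) gives $\sum_jEy_j^2\le nt^2(B^2+b^2\Phi_m)$. By independence of the blocks of $S'$,
$$EG(S^*)\le e^{\frac35nt^2(B^2+b^2\Phi_m)}\;E\max_{f\in Q}\prod_j(1+A_j(f)).\tag{2}$$
Exchanging the $j$th blocks of $S^*$ and $S'$ reverses the sign of $A_j(f)$ for all $f$. Hence in (2) we may replace $A_j$ by $\sigma_jA_j$, with independent uniform signs $\sigma_j$.

Fix the two samples, with empirical measures $P^*$ and $P'$, and fix $r'>r$. Apply (C) to
$$\mu=(12P^*+12P'+P)/25.$$
Let $a(y)$ equal $e^y$ for $y\le\theta$ and follow its tangent line for $y>\theta$. Then $0<a'\le\frac{12}{11}$, and $|a'(u)-a'(v)|\le\frac1{11}$ whenever $|u-v|\le\theta$. For each centre $g$, let $c_j(g)$ be $a(y_j(g))-a(y_j'(g))$ truncated to $[-\frac1{11},\frac1{11}]$.

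Suppose $\mu|f-g|\le r'$. In $A_j(f)=a(y_j(f))-a(y_j'(f))$, first replace $Pf$ by $Pg$, which shifts both arguments equally. Then replace the sample values of $f$ by those of $g$. Truncation cannot increase the error, so the two bounds on $a'$ give
$$\sum_j|A_j(f)-c_j(g)|\le nt\Big(\tfrac1{11}P|f-g|+\tfrac{12}{11}(P^*+P')|f-g|\Big)\le\tfrac{25}{11}ntr'.$$
Consequently
$$\max_{f\in Q}\prod_j(1+\sigma_jA_j(f))\le e^{\frac52ntr'}\sum_g\prod_j(1+\sigma_jc_j(g)).$$
Each product on the right has mean exactly $1$ over the signs. Average over the signs, let $r'\downarrow r$, and substitute in (2). ∎

The last bound in the next theorem is the main result of [12].

**Theorem 2.** *Let $\varepsilon>0$, $k\ge1$ and $1\le p\le\infty$. Put $V=B^2+4M^2\Phi_k$, $\tau=6B^2+2kM\varepsilon$ and*
$$C_2=2kM\varepsilon-\frac{12\sqrt e\,\phi(k)}{k\varepsilon^2}\tau^2-24M^2\Phi_k.$$
*Then*
$$\Pr\Big\{\sup_{f\in Q}|L_S(f)|\ge\varepsilon\Big\}<2N_1\big(Q,\tfrac\varepsilon4\big)\exp\Big(-\frac{n\varepsilon^2}{96V}+\frac{n\phi(k)}{9k}\Big)\le2N_p\big(Q,\tfrac\varepsilon4\big)\exp\Big(-\frac{n\varepsilon^2C_2}{4\tau^2}\Big).$$

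**Proof.** For the first inequality we may assume $\varepsilon\le B$, since otherwise the event is empty. As $m$ varies, $\varepsilon/t=\frac{23}2mb\varepsilon$ runs through the positive multiples of a number that is at most $23B^2$. Since $18V\ge18B^2$, we can choose $m\ge1$ with
$$|\varepsilon/t-18V|\le12B^2.\tag{3}$$
Combine the lemmas with $r=\varepsilon/4$. Using $1/m=\frac{23}2tb$ and $\frac{138}{11}+\frac35<\frac{27}2$, we obtain
$$EG(S)\le N_1\big(Q,\tfrac\varepsilon4\big)\exp\Big(\tfrac58nt\varepsilon+nt^2\big(B^2+\tfrac{27}2b^2\Phi_m\big)\Big).$$
By monotone convergence this also holds for countable $Q$, with a supremum in $G$. It holds as well for the class $\{M-f:f\in Q\}$, which gives the other tail.

Since $\phi$ is nonincreasing, $\Phi_m\le\Phi_k+m^2\phi(k)/k$. Also $\frac{27}2(tmb)^2<\frac19$. Markov's inequality therefore bounds the probability by
$$2N_1\big(Q,\tfrac\varepsilon4\big)\exp\Big(-nD+\frac{n\phi(k)}{9k}\Big),\qquad D=\tfrac38t\varepsilon-t^2\big(B^2+\tfrac{27}2M^2\Phi_k\big).$$
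Completing the square, and using (3) and $V\ge B^2$, we find
$$D=\frac{\varepsilon^2}{96V}+t^2\Big(\frac{19}8B^2-\frac{(\varepsilon/t-18V)^2}{96V}\Big)>\frac{\varepsilon^2}{96V}.$$
This proves the first inequality. For the second, $N_1\le N_p$, and $(\tau-12V)^2\ge0$ gives
$$\frac{\varepsilon^2C_2}{4\tau^2}=\frac{\varepsilon^2(\tau-6V)}{4\tau^2}-\frac{3\sqrt e\,\phi(k)}k\le\frac{\varepsilon^2}{96V}-\frac{\phi(k)}{9k}.\qquad∎$$

## 4. Bounds on the Sample Error

Let $f_S\in Q$ be a measurably chosen minimizer of the empirical risk. Its sample error is $R_Q(f_S)=Pf_S-\inf_{f\in Q}Pf$. We recover [12, Theorem 3].

**Theorem 3.** *Let $\varepsilon>0$, $k\ge1$, $1\le p\le\infty$, $\tau_3=6B^2+kM\varepsilon$ and*
$$C_3=kM\varepsilon-\frac{48\sqrt e\,\phi(k)}{k\varepsilon^2}\tau_3^2-24M^2\Phi_k.$$
*Then*
$$\Pr\{R_Q(f_S)>\varepsilon\}<2N_p\big(Q,\tfrac\varepsilon8\big)\exp\Big(-\frac{n\varepsilon^2C_3}{16\tau_3^2}\Big).$$

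**Proof.** By minimality, $Pf_S-Pf\le L_S(f_S)-L_S(f)\le2\sup_Q|L_S|$ for every $f\in Q$. Apply Theorem 2 at $\varepsilon/2$. ∎

The bounds for i.i.d. samples are the case $\phi\equiv0$.

## 5. Final Remarks

**Remark 2.** In our copy of [12], the statement of Theorem 2 shows the radius $\varepsilon$ and $\tau=B^2+2kM\varepsilon$. We read these as misprints for $\varepsilon/4$ and $6B^2+2kM\varepsilon$, the values required by its proof, by its constant $C_2$ and by Theorems 1 and 3 there. The factor $\sqrt e$ and the sum $\Phi_k$, written $\tilde\phi(k)$ in [12], are read as in Collomb's inequality.

With radius $\varepsilon$ the statement is false. Take i.i.d. uniform samples and the functions $2\varepsilon\mathbf 1_U$, where $U$ is a finite union of rational intervals. One ball covers this class, yet $\sup|L_S|=2\varepsilon$ for every $n$.

**Remark 3.** The usual proof of a Bernstein inequality for such sequences separates odd and even blocks, recombines them by the Cauchy–Schwarz inequality, compares conditional with unconditional Laplace transforms, and then estimates a block variance. The shortest version we know is [10, Section 6.1 of the arXiv version]. The proof of Theorem 1 keeps only the variance computation, done conditionally, and with Remark 1 it replaces the whole argument of [12].

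Lemmas 1 and 2 are longer than a union bound. They are needed only because the stated theorem allows the cover to depend on the sample, and we know of no earlier complete proof of that statement for $p<\infty$. Related bounds with empirical covering numbers, for β-mixing samples, are in [11] and [1]. They involve a reduced sample size and an additive mixing term.

**Remark 4.** Several ingredients are classical. Estimate (1) is a conditional form of the standard variance bound; compare [10, Proposition 3.2]. Lemma 1 belongs to the independent-block method [11]. It is related to Rio's treatment of Lipschitz functions of dependent sequences [7] and to the decoupling lemma for sums in [4]. The second sample and the random signs in Lemma 2 come from [9] and [6], and mean-one products $\prod_j(1+\sigma_jc_j)$ are familiar from coin betting [5]. Here they are applied to $e^{y_j}-e^{y_j'}$, which brings in the true block variances directly, so that no empirical variance has to be controlled.

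## References

[1] D. Barrera and E. Gobet. Generalization bounds for nonparametric regression with β-mixing samples. arXiv:2108.00997, 2021.

[2] G. Collomb. Propriétés de convergence presque complète du prédicteur à noyau. *Z. Wahrsch. Verw. Gebiete*, 66:441–460, 1984.

[3] F. Cucker and S. Smale. On the mathematical foundations of learning. *Bull. Amer. Math. Soc.*, 39:1–49, 2002.

[4] F. Merlevède, M. Peligrad and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. arXiv:0902.0582, 2009.

[5] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *Advances in Neural Information Processing Systems 29*, 2016.

[6] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[7] E. Rio. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris Sér. I*, 330:905–908, 2000.

[8] P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.*, 28:416–461, 2000.

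[9] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

[10] O. Wintenberger. Deviation inequalities for sums of weakly dependent time series. *Electron. Commun. Probab.*, 15:489–503, 2010. arXiv:0911.1682.

[11] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22:94–116, 1994.

[12] B. Zou and L. Li. The generalization performance of learning machine based on phi-mixing sequence. *Proc. 18th International Conference on Pattern Recognition*, 2006.
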